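# A SHORT PROOF OF THE TREE ROUTING THEOREM FOR THE VPN PROBLEM WITH CONCAVE COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the symmetric Virtual Private Network Design problem, each terminal of an undirected network has a bound on its total traffic. One fixes a single path for every pair of terminals and buys enough capacity to carry any traffic that respects the bounds. Fiorini, Oriolo, Sanità and Theis proved that some optimal solution is a tree whenever the price of capacity is a concave, non-decreasing function vanishing at zero. Their proof rests on the theorem of Goyal, Olver and Shepherd for linear prices.

We give a short, self-contained proof of the concave theorem, and hence of the linear one. After a known averaging step, we build the tree one edge at a time, using a parity count to decide which component to extend. The proof uses no flow theorem, no uncrossing and no polyhedral argument.

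## 1. INTRODUCTION

The symmetric Virtual Private Network Design (*sVPN*) problem asks for the cheapest capacities, together with one fixed path per pair of terminals, that can serve every traffic pattern within given bounds. Its concave version (*csVPN*) models economies of scale. Both problems always have an optimal solution supported on a tree. This is due to Goyal, Olver and Shepherd [6] for *sVPN* and to Fiorini, Oriolo, Sanità and Theis [4] for *csVPN*.

In this paper we prove the second result from first principles by comparing two cut inequalities. In a tree solution, the capacity leaving *any* subtree is at most the sum of the traffic bounds outside it. For the pyramidal load of a single-root routing, defined in Section 2.1, the reverse inequality holds at *some* class of every partition of the vertices. A short induction turns these two facts into a tree.

**1.1. Detailed description of the problem.** An instance $(G,b,c,f)$ of *csVPN* consists of a connected undirected graph $G=(V,E)$, bounds $b\in\mathbb Z_+^V$, edge costs $c\in\mathbb R_+^E$ and a function $f$. The *terminals* are the vertices of $W:=\{v: b_v>0\}$, and $B:=\sum_v b_v$. The function $f:[0,B]\to\mathbb R_+$ is concave and non-decreasing, with $f(0)=0$. We assume $|W|\ge 2$, since otherwise no capacity is needed.

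Demands $d_{uv}\ge 0$, indexed by the unordered pairs of distinct terminals, are *valid* if $\sum_{v\ne u}d_{uv}\le b_u$ for all $u\in W$. A *solution* $(\mathcal P,\gamma)$ consists of a simple $u$–$v$ path $P_{uv}=P_{vu}$ for each such pair and of capacities $\gamma\in[0,B]^E$. It is *feasible* if
$$\sum_{\{u,v\}:\,e\in P_{uv}} d_{uv}\le\gamma_e\qquad\text{for all edges $e$ and all valid demands $d$.}$$
Its cost is $z(\gamma):=\sum_e c_ef(\gamma_e)$. The *sVPN* problem is the case $f(x)=x$.

We identify paths and forests with their edge sets. For $S\subseteq V$, the set of edges with exactly one end in $S$ is denoted by $\delta(S)$. For a vector $x$ and a set $X$ of indices, $x(X):=\sum_{i\in X}x_i$.

*Tree solutions.* A feasible solution is a *tree solution* if the support of $\gamma$ forms a tree. Every tree $F$ in $G$ containing $W$ yields one, as follows. Route each pair along $F$. For $e\in F$, let $X$ be the vertex set of a component of $F-e$, and put
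$$\gamma^F_e:=\min\{b(X),\,B-b(X)\}.$$
Put $\gamma^F_e:=0$ for $e\notin F$. A pair routed through $e$ has one terminal on each side of $e$, so these capacities are feasible. Their support is the smallest subtree of $F$ containing $W$.

**Theorem 1** (Fiorini et al. [4]). *Every csVPN instance has an optimal solution that is a tree solution.*

**1.2. Previous work.** Fingerhut, Suri and Turner [3] and Gupta, Kleinberg, Kumar, Rastogi and Yener [8] showed that a cheapest tree solution of *sVPN* can be found by shortest path computations. Hurkens, Keijsper and Stougie [9] proved that it is optimal on rings. Grandoni, Kaibel, Oriolo and Skutella [7] shortened that proof. Extending an averaging argument from [8], they reduced *sVPN* to the single-root *Pyramidal Routing* problem.

Goyal et al. [6] solved the latter problem on all graphs. They take symmetric differences of the paths with the set of heavily used edges, obtaining a family of $T$-joins. They then prove an inequality for $T$-joins by uncrossing cuts and applying the max-flow min-cut theorem. This produces a hub whose shortest path tree is cheap enough.¹

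Fiorini et al. [4] use that result as a black box. They split the terminals into unit terminals, express the result as a domination property of a polyhedron, and transfer the property to concave costs.

**1.3. Our contribution / Paper outline.** We keep two ideas from these works. Lemma 2 is the averaging inequality of [8] and [7, Lemma 3], written for arbitrary $b$ so that no terminal has to be split. Lemma 4 uses the heavy edges and the parity observation of [6].

The new step is Lemma 5, which goes directly from this parity observation to a tree. It replaces the $T$-join inequality, and with it the uncrossing, the flow argument and the search for a hub. Concave costs are then handled by the standard device of a tangent line, which replaces the polyhedral part of [4].

The form of the induction is classical. It is a local-ratio argument in the sense of Bar-Yehuda and Even [2], and it grows components as in Agrawal, Klein and Ravi [1] and Goemans and Williamson [5]. Induction by shrinking a suitable cut also appears in Sebő's proof of Seymour's theorem on $T$-joins [10]. We are not aware of an earlier use of such an induction to prove the tree routing theorem.

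Sections 2.1–2.3 contain the whole proof of Theorem 1 and invoke none of the cited results. Section 2.4 shows that the same argument gives the single-root theorem of [4].

¹ This summary of [6] is from memory, and no proof below depends on it. We also recall an alternative proof of the $T$-join inequality being attributed to Sebő, which we have not been able to consult.

## 2. TREE ROUTINGS

**2.1. From csVPN to a single root.** Let $(\mathcal P,\gamma)$ be a feasible solution, and let $P_{rr}:=\emptyset$ for $r\in W$. The *flow* and the *pyramidal load* of an edge $e$ with respect to a root $r\in W$ are
$$\phi^r_e:=\sum_{v\in W:\,e\in P_{rv}}b_v\qquad\text{and}\qquad y^r_e:=\min\{\phi^r_e,\,B-\phi^r_e\}.$$
The capacities dominate a weighted average of these loads.

**Lemma 2.** *For every edge $e$ we have $\sum_{r\in W}b_r\,y^r_e\le B\gamma_e$.*

*Proof.* Fix $e$ and omit it as a subscript of $\phi$ and $y$. Let $\Gamma$ be the set of pairs $\{u,v\}$ with $e\in P_{uv}$, so that $\phi^u=\sum_{v:\{u,v\}\in\Gamma}b_v$. Define
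$$d_{uv}:=\frac{b_ub_v}{\max\{\phi^u,\phi^v\}}\qquad\text{for }\{u,v\}\in\Gamma,$$
and $d_{uv}:=0$ for all other pairs. These demands are valid, because $d_{uv}\le b_ub_v/\phi^u$ on $\Gamma$.

Take $\{u,v\}\in\Gamma$, with $\phi^u\ge\phi^v$ say. Then
$$\frac{y^u}{\phi^u}+\frac{y^v}{\phi^v}\le\frac{B-\phi^u}{\phi^u}+1=\frac{B}{\max\{\phi^u,\phi^v\}}.$$
A terminal $r$ that lies in no pair of $\Gamma$ has $y^r=0$. Therefore
$$\sum_{r\in W}b_ry^r=\sum_{\{u,v\}\in\Gamma}b_ub_v\Big(\frac{y^u}{\phi^u}+\frac{y^v}{\phi^v}\Big)\le B\sum_{\{u,v\}\in\Gamma}d_{uv}\le B\gamma_e.\qquad\square$$

**2.2. Two cut inequalities.** The first inequality bounds the capacities of a tree from above, and the second bounds the pyramidal loads from below.

**Lemma 3.** *If $F$ is a spanning tree of $G$ and $S\subseteq V$ induces a subtree of $F$, then $\gamma^F(\delta(S))\le b(V\setminus S)$.*

*Proof.* Each component $X$ of $F-S$ is joined to $S$ by exactly one edge $e$ of $F$, and $\gamma^F_e\le b(X)$. Sum over the components. $\square$

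**Lemma 4.** *For every $r\in W$, every partition of $V$ has a class $S$ with $y^r(\delta(S))\ge b(V\setminus S)$.*

*Proof.* Let $H:=\{e:\phi^r_e>B/2\}$ be the set of heavy edges. Checking the cases $e\in H$ and $e\notin H$, we see that
$$y^r_e=\sum_{v\in W:\ e\in P_{rv}\triangle H}b_v.\tag{1}$$
An edge between two classes lies in the cuts of exactly two classes, and $r$ lies in exactly one class. Hence the numbers $|H\cap\delta(S)|+|S\cap\{r\}|$ have an odd sum over all classes $S$. Choose a class $S$ for which this number is odd.

Let $v\in W\setminus S$. The path $P_{rv}$ ends outside $S$, so
$$|P_{rv}\cap\delta(S)|\equiv|S\cap\{r\}|\not\equiv|H\cap\delta(S)|\pmod 2 .$$
Thus $P_{rv}\triangle H$ contains an edge of $\delta(S)$. By (1), each $v\in W\setminus S$ contributes at least $b_v$ to $y^r(\delta(S))$. $\square$

**2.3. The tree property.** We now grow the tree.

**Lemma 5.** *Let $y\in\mathbb R_+^E$ be such that every partition of $V$ has a class $S$ with $y(\delta(S))\ge b(V\setminus S)$. Let $\ell\in\mathbb R_+^E$, and let $A\subseteq E$ be a forest on which $\ell$ vanishes. Then $G$ has a spanning tree $F\supseteq A$ with $\ell\cdot\gamma^F\le\ell\cdot y$.*

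*Proof.* We use induction on the number of components of $(V,A)$. If there is only one, take $F:=A$, for which $\ell\cdot\gamma^F=0$.

Otherwise, choose a component $S$ with $y(\delta(S))\ge b(V\setminus S)$. Since $G$ is connected, $\delta(S)$ is not empty. Let $a$ be an edge of $\delta(S)$ minimizing $\ell$, and obtain $\ell'$ from $\ell$ by subtracting $\ell_a$ on every edge of $\delta(S)$. Then $\ell'$ is non-negative and vanishes on the forest $A\cup\{a\}$, which has one component fewer.

By induction, there is a spanning tree $F\supseteq A\cup\{a\}$ with $\ell'\cdot\gamma^F\le\ell'\cdot y$. Since $F\supseteq A$, the set $S$ induces a subtree of $F$. So Lemma 3 gives $\gamma^F(\delta(S))\le b(V\setminus S)\le y(\delta(S))$, and
$$\ell\cdot\gamma^F=\ell'\cdot\gamma^F+\ell_a\,\gamma^F(\delta(S))\le\ell'\cdot y+\ell_a\,y(\delta(S))=\ell\cdot y.\qquad\square$$

*Proof of Theorem 1.* There are finitely many trees in $G$. It therefore suffices to find, for each feasible solution $(\mathcal P,\gamma)$, a tree $F$ containing $W$ with $z(\gamma^F)\le z(\gamma)$.

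Discarding the vertices and edges that lie on no path of $\mathcal P$ does not increase the cost, so we may assume that $G$ is the union of these paths. This graph is connected and contains $W$. Moreover $\gamma_e>0$ on each of its edges, since one unit of demand on a single pair is valid.

Let $\alpha_e$ be the left derivative of $f$ at $\gamma_e$. As $f$ is concave and non-decreasing and $\gamma_e>0$, we have $0\le\alpha_e<\infty$ and
$$f(x)\le f(\gamma_e)+\alpha_e(x-\gamma_e)\qquad\text{for all }x\in[0,B].\tag{2}$$
Put $\ell_e:=c_e\alpha_e$. By Lemma 2, we have $\sum_{r\in W}(b_r/B)\,\ell\cdot y^r\le\ell\cdot\gamma$, so some $r\in W$ satisfies $\ell\cdot y^r\le\ell\cdot\gamma$. By Lemma 4, we may apply Lemma 5 with $y:=y^r$ and $A:=\emptyset$. This gives a spanning tree $F$ with $\ell\cdot\gamma^F\le\ell\cdot y^r\le\ell\cdot\gamma$. Finally, (2) yields
$$z(\gamma^F)\le z(\gamma)+\ell\cdot(\gamma^F-\gamma)\le z(\gamma).\qquad\square$$

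**2.4. A remark on symmetric concave functions.** Fiorini et al. [4] also treat the following single-root problem. Fix $r\in W$ and a concave function $h:[0,B]\to\mathbb R_+$ with $h(0)=0$ and $h(x)=h(B-x)$ for all $x$. A *routing* gives non-negative weights to the simple paths from $r$ to the terminals, so that the $r$–$v$ paths have total weight $b_v$. In particular, the trivial path at $r$ has weight $b_r$. The cost is $\sum_e c_eh(\phi_e)$, where $\phi_e$ is the total weight of the paths through $e$.

**Corollary 6** ([4]). *For every such $h$, some optimal routing is supported on a tree.*

*Proof.* Take any routing and restrict $G$ to the union of its paths of positive weight. Then $0<\phi_e\le B-b_r$, so $y_e:=\min\{\phi_e,B-\phi_e\}$ lies in $(0,B/2]$. The proof of Lemma 4 applies to $y$, with the sum in (1) taken over the weighted paths.

Being concave and symmetric, $h$ is non-decreasing on $[0,B/2]$. Let $\ell_e$ be $c_e$ times the left derivative of $h$ at $y_e$. Lemma 5 and the tangent inequality for $h$ give a spanning tree $F$ with $\sum_e c_eh(\gamma^F_e)\le\sum_e c_eh(y_e)$. By the symmetry of $h$, the left side is the cost of routing from $r$ along $F$, and the right side is the cost of the given routing. A cheapest tree routing is therefore optimal. $\square$
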